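\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact ROC Limits and Optimal Cutoffs for Adaptive Noisy\\ Group Testing with Verification at Low Fixed Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many adaptive noisy pooled tests are needed to reach a given point of the receiver operating characteristic (ROC) plane when the prevalence is fixed. Shannon's lower bound, per item, is the mutual information between state and decision divided by the capacity of the assay. We prove that this bound is exact, as the number of items grows, in three settings. First, suppose that the assay gives false positives, that its specificity is at least its sensitivity, and that each item's state is disclosed after the decision on it. Then the bound is attained at every point whose two error rates are sufficiently small and whose positive predictive value stays below an explicit limit. Second, on the edge of this region where the false negative rate is zero, only positive decisions need to be verified, and the comparison of specificity and sensitivity is not needed. Third, if the assay gives no false positives and the prevalence is sufficiently small, all states can be recovered at the bound without any verification. In the first two settings we also obtain the minimum Bayes risk and the optimal cutoffs in closed form. The proof moves the distribution of the posterior marginals onto two points by tests that asymptotically all operate at capacity.
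\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} group testing, specimens are mixed and the mixtures are tested, so that a population can be screened with fewer tests than it has members \cite{Dorfman}. With an imperfect assay, the whole procedure is a diagnostic classifier, to be judged by its false positive and false negative rates. Sakata and Kabashima \cite{SK} developed this view at a fixed prevalence. They derived the Bayes cutoff for the posterior marginal. They also used the replica method to compute the distribution of that marginal, and hence the ROC curve, for non-adaptive random regular pools. Their curve describes one design. It leads to the question of the best curve that any pooling procedure can produce from a given number of tests.

Sharp results for noisy tests mostly concern a vanishing prevalence. In that regime a capacity bound \cite{BJA} is attained to first order for approximate recovery, even non-adaptively \cite{SC}. It is also attained for adaptive exact recovery when the assay has no false positives \cite{Scarlett}. These results allow a loss of several tests per defective item. At a fixed prevalence, such a loss is of the same order as the answer.

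At a fixed prevalence and without noise, individual testing is optimal above Ungar's cutoff \cite{Ungar}. Below it, nested procedures come close to the entropy bound but leave a gap \cite{SG,ZP,Aldridge}. With noise in both directions, Hintze, Krieg, Scheftelowitsch and Zhu \cite{Hintze} found the thresholds for recovering all $N$ items, which are of order $N\ln N$. They left the number of tests for approximate recovery open. Choosing informative pools from the current posterior performs well in simulations \cite{Cuturi,SakataPRE,Empirical}. We know of no earlier exact value for noisy tests at a fixed small prevalence and fixed error rates.

We obtain such values for adaptive procedures. For assays with false positives, we assume that decisions are \emph{verified}: the state of an item becomes known after the decision on it, and can be used in later steps. Verification of the positive decisions is the usual confirmation by a reference test. Verification of all decisions is known in source coding as feed-forward \cite{WM,VP}. It does not lower Shannon's bound \cite{Shannon}. The difficulty is that Shannon's coding theorem allows arbitrary encoders, whereas a pool computes only a logical sum.

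This paper proves the following.
\begin{itemize}
\item Suppose that the assay gives false positives, that its specificity is at least its sensitivity, and that all decisions are verified. In the part of the ROC plane where both error rates are small enough and the positive predictive value is below an explicit limit, the optimal ROC curve is exactly a level set of mutual information (Theorem~\ref{thm:roc}).
\item At zero false negative rate, the same formula holds for every assay with false positives, and only positive decisions need verification (Theorem~\ref{thm:roc}).
\item When the optimal operating point lies in these regions, the minimum Bayes risk has a closed form. It is attained with two cutoffs that do not depend on the prevalence (Corollary~\ref{cor:risk}).
\item For every assay without false positives and every sufficiently small fixed prevalence, all items can be recovered at Shannon's bound with no verification (Theorem~\ref{thm:z}).
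\end{itemize}

Two ideas are borrowed from coding theory. Feedback schemes keep the channel input at its capacity-achieving law \cite{Horstein}. Polar codes use successive conditioning and the chain rule to split a joint problem into single-bit problems without loss \cite{Arikan}. Our work is to carry these out with logical sums of indivisible items, and to make the marginals stop at two prescribed values.

Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:dist} reduces them to a statement about distributions of posterior marginals, which is proved in Sec.~\ref{sec:drive}. Sec.~\ref{sec:summary} discusses the assumptions. Two auxiliary proofs are in the Appendix.

\section{Model and settings}
\label{sec:model}

There are $N$ items with independent states $X_i\in\{0,1\}$. Each is defective ($X_i=1$) with probability $\theta\in(0,1)$, which does not depend on $N$. We assume the following.
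\begin{itemize}
\item[A1] A test on a pool gives $Y=1$ with probability $p=p_{\mathrm{TP}}$ if the pool contains a defective item, and with probability $q=p_{\FP}$ otherwise. Here $0\le q<p\le1$, and errors are independent across tests.
\item[A2] The parameters $\theta$, $p$ and $q$ are known.
\item[A3] At each step, a procedure uses the past observations either to test an arbitrary pool or to issue an irrevocable decision $\hat X_i\in\{0,1\}$. Every item receives one decision.
\item[A4] Under \emph{full verification}, $X_i$ is disclosed after $\hat X_i$ is issued. Under \emph{positive verification}, it is disclosed only if $\hat X_i=1$. Under \emph{no verification}, it is never disclosed.
\end{itemize}
Let $M$ be the number of tests, not counting verifications, and put
\begin{align*}
\FP_N=\frac{E\sum_i(1-X_i)\hat X_i}{N(1-\theta)},\qquad
\FN_N=\frac{E\sum_iX_i(1-\hat X_i)}{N\theta}.
\end{align*}
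For $\FP+\FN<1$, let $\alpha(\FP,\FN)$ be the infimum of $\limsup E[M]/N$ over sequences of procedures with $\limsup\FP_N\le\FP$ and $\limsup\FN_N\le\FN$. The three rules in A4 give $\alpha_{\rm full}\le\alpha_{\rm pos}\le\alpha_{\rm none}$.

A point $(\FP,\FN)$ defines a joint law of a state $X$ and a decision $\hat X$. Put
\begin{align}
\rho_+&=P(X=1|\hat X=1)=\frac{\theta(1-\FN)}{\theta(1-\FN)+(1-\theta)\FP},\nonumber\\
\rho_-&=P(X=1|\hat X=0)=\frac{\theta\FN}{\theta\FN+(1-\theta)(1-\FP)}.\label{eq:rho}
\end{align}
Thus $\rho_+$ is the positive predictive value. Let $\tau$ be the law on $\{\rho_-,\rho_+\}$ with mean $\theta$, and let $h$ be the binary entropy in nats. The mutual information between $X$ and $\hat X$ is
\begin{align*}
R(\FP,\FN)=h(\theta)-\int h\,d\tau .
\end{align*}

If a pool contains a defective item with probability $t$, its test carries the information
\begin{align*}
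I(t)=h(q+(p-q)t)-t\,h(p)-(1-t)h(q).
\end{align*}
Let $t_*\in(0,1)$ be the maximizer, let $I_*=I(t_*)$ be the capacity of the assay, and put $y_*=q+(p-q)t_*$.

\section{Optimal ROC curve and cutoffs}
\label{sec:results}

\subsection{The information bound}

The following converse is the classical one \cite{Shannon,WM}. We include the proof to show that verification does not affect it.

\begin{thm}\label{thm:lower}
For all parameters, $\alpha_{\rm full}(\FP,\FN)\ge R(\FP,\FN)/I_*$.
\end{thm}
\begin{proof}
Under full verification, the history determines all states. By the chain rule, $Nh(\theta)$ is the sum, over the steps, of the information that each new observation gives about the states. A test contributes at most $I_*$. A decision contributes the entropy of the disclosed state given the past, and the past includes that decision. By concavity of $h$, the $N$ decisions together contribute at most $N\{h(\theta)-R(\FP_N,\FN_N)\}$. Hence $I_*E[M]\ge NR(\FP_N,\FN_N)$. Finally, $R$ is continuous and decreasing in each argument on $\FP+\FN<1$.
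\end{proof}

\subsection{Attainment of the bound}

For $q>0$, define
\begin{align}
\rho_{\max}=\frac{p}{p-q}\Big(1-\frac{pq}{y_*^2}\Big).\label{eq:rhomax}
\end{align}
This number is positive by Lemma~\ref{lem:assay} in the Appendix. Since $p>y_*$, it is less than $pt_*/y_*<1$. For symmetric noise, $\rho_{\max}=p(2p-1)$, which is $0.855$ at $p=0.95$ and about $0.97$ at $p=0.99$.

\begin{thm}\label{thm:roc}
Let $q>0$ and $0<\hat\rho<\rho_{\max}$. There is $f_0=f_0(p,q,\hat\rho)\in(0,1/2)$ with the following property. Take any prevalence $\theta$ and any point with $0<\FP\le f_0$, $0\le\FN\le f_0$ and $\rho_+\le\hat\rho$.
\begin{itemize}
\item[(a)] If $p+q\le1$, then $\alpha_{\rm full}(\FP,\FN)=R(\FP,\FN)/I_*$.
\item[(b)] If $\FN=0$, then, without any condition on $p+q$,
\begin{align*}
\alpha_{\rm pos}(\FP,0)=\frac{R(\FP,0)}{I_*}=\frac{1}{I_*}\Big\{h(\theta)-\frac{\theta}{\rho_+}h(\rho_+)\Big\}.
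\end{align*}
\end{itemize}
\end{thm}

In the region of part (a), the optimal ROC curve for $\alpha$ tests per item is therefore the curve $R=\alpha I_*$. The hypotheses force $\theta$ to be small, but no limit $\theta\to0$ is taken.

\begin{thm}\label{thm:z}
Let $q=0$. There is $\theta_0(p)>0$ such that, for every $\theta\le\theta_0$,
\begin{align*}
\alpha_{\rm none}(0,0)=h(\theta)/I_*.
\end{align*}
With $N(h(\theta)/I_*+o(1))$ expected tests, all $N$ decisions can be made correct with probability tending to one.
\end{thm}

\begin{remark}
The non-adaptive designs of \cite{SK} were found to be inferior to individual testing when $p_{\FP}$ is small and $p_{\mathrm{TP}}$ is low. At $p_{\FP}=0$ and small prevalence, Theorem~\ref{thm:z} shows that adaptive pools reach the perfect ROC point at the least cost that information theory allows, for any $p_{\mathrm{TP}}$.
\end{remark}

\subsection{Determination of the cutoffs}

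Let a test cost $1$, a false positive $c_{\FP}>0$, and a false negative $c_{\FN}>0$. The risk per item is
\begin{align*}
\alpha+c_{\FN}\,\theta\,\FN+c_{\FP}(1-\theta)\FP .
\end{align*}
This is the risk of \cite{SK} plus the cost of testing. We allow $c_{\FN}=\infty$, which means that $\FN=0$ is required.

\begin{cor}\label{cor:risk}
Let $q$, $\hat\rho$ and $f_0$ be as in Theorem~\ref{thm:roc}. Assume either full verification and $p+q\le1$, or positive verification and $c_{\FN}=\infty$. Put
\begin{align}
\rho_+=\frac{1-e^{-I_*c_{\FP}}}{1-e^{-I_*(c_{\FP}+c_{\FN})}},\qquad \rho_-=e^{-I_*c_{\FN}}\rho_+ .\label{eq:cutoffs}
\end{align}
If $\rho_+\le\hat\rho$, $\rho_-\le f_0\theta$ and $\theta\le f_0\rho_+$, the minimum asymptotic risk is
\begin{align}
\frac{h(\theta)+\theta\ln\rho_++(1-\theta)\ln(1-\rho_-)}{I_*}.\label{eq:risk}
\end{align}
\end{cor}
\begin{proof}
By \eqref{eq:cutoffs}, $1-\rho_+=e^{-I_*c_{\FP}}(1-\rho_-)$. Nonnegativity of relative entropy then shows that both $I_*c_{\FP}(1-a)-h(a)$ and $I_*c_{\FN}a-h(a)$ are at least $a\ln\rho_++(1-a)\ln(1-\rho_-)$. Equality holds at $a=\rho_+$ and at $a=\rho_-$, respectively. Averaging over $a=P(X=1|\hat X)$ and using Theorem~\ref{thm:lower}, we see that \eqref{eq:risk} is a lower bound. The operating point with the values \eqref{eq:cutoffs} has $\FN\le\rho_-/\theta\le f_0$ and $\FP\le\theta/\rho_+\le f_0$, so Theorem~\ref{thm:roc} attains the bound.
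\end{proof}

For a fixed set of results, the Bayes cutoff is the single value $c_{\FP}/(c_{\FP}+c_{\FN})$ \cite{SK}. When the tests are optimized too, it is replaced by the pair \eqref{eq:cutoffs}: an item is pooled until its marginal reaches one of these two values.

\section{Distribution of the posterior marginals}
\label{sec:dist}

\subsection{Update in one pool}

For a marginal $a$, define its odds $o(a)=a/(1-a)$ and its \emph{weight} $w(a)=-\ln(1-a)$. Weights add when independent items are pooled. Put $S=w(t_*)$.

A \emph{pattern} is a list $(a_1,\dots,a_K)\in(0,1)^K$ together with two orderings of its entries, one for each test result. It is \emph{balanced} if its total weight is $S$. Draw independent states with means $a_j$, and test their pool. The \emph{update} $a_j'$ is the conditional probability that entry $j$ is defective, given the result $Y$ and the states of the entries before $j$ in ordering $Y$. Then
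\begin{align}
E[a_j']=a_j,\qquad \sum_j\{h(a_j)-E\,h(a_j')\}=I\Big(1-\prod_j(1-a_j)\Big).\label{eq:chain}
\end{align}
The second identity is the chain rule for the entropy of the states given $Y$. Its right side is $I_*$ for a balanced pattern.

Write $p_1=p$, $p_0=1-p$, $q_1=q$, $q_0=1-q$, and
\begin{align*}
Z_y(s)=p_y(1-e^{-s})+q_ye^{-s},\qquad \Lambda_y(s)=\frac{p_y}{Z_y(s)},\qquad \Phi_y(s)=s+\ln Z_y(s).
\end{align*}
Consider an entry $a$ of weight $w$. In ordering $y$, let the weight in front of it be $v$ and the weight behind it be $s$. With probability $p_y(1-e^{-v})$, the result is $y$ and an earlier entry is defective. Then $a'=a$, and we say that the entry is \emph{released}. With probability $e^{-v}Z_y(s+w)$, the result is $y$ and no earlier entry is defective. Then the entry \emph{moves}, and Bayes' rule gives three equivalent formulas:
\begin{align}
a'=a\Lambda_y(s+w),\qquad o(a')=o(a)\Lambda_y(s),\qquad w(a')=\Phi_y(s+w)-\Phi_y(s).\label{eq:move}
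\end{align}
On $[0,S]$, the factor $\Lambda_1$ decreases from $p/q$ to $p/y_*>1$. The factor $\Lambda_0$ increases from $(1-p)/(1-q)$ to $(1-p)/(1-y_*)<1$, and it vanishes if $p=1$. An entry moves to $1$ exactly when $q=0$, $y=1$ and the entry is last.

Let $\psi$ be concave, with $|\psi''|$ decreasing. For every entry of a balanced pattern,
\begin{align}
\psi(a)-E\psi(a')\ge c_0\,a^2|\psi''(a)|,\label{eq:gap}
\end{align}
where $c_0>0$ depends only on $p$ and $q$. Indeed, the left side is the mean of $\psi(a)+\psi'(a)(a'-a)-\psi(a')\ge0$. With probability $e^{-S}(1-q)$, all states are zero and $Y=0$. On that event $a'\le a\Lambda_0(S)$, and Taylor's formula gives \eqref{eq:gap}.

\subsection{Attainable distributions}

We describe a population by a finite measure $\mu$ on $[0,1]$, the distribution of its marginals. Its size is $|\mu|$, and its \emph{load} is $m(\mu)=\int a\,d\mu$. In all weak limits, the point $1$ is treated as an isolated point. Thus a marginal equal to $1$ is distinguished from one close to $1$.

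A \emph{plan} is a finite measure $\nu$ on patterns, and its \emph{rate} is $|\nu|$. Put
\begin{align*}
\In(\nu)=\int\sum_j\delta_{a_j}\,d\nu,\qquad \Out(\nu)=\int\sum_j\mathrm{Law}(a_j')\,d\nu .
\end{align*}
If $\In(\nu)\le\mu$, the plan turns $\mu$ into $\mu-\In(\nu)+\Out(\nu)$. This preserves size and load.

A \emph{program} starts from a multiple of $\delta_\theta$ and applies finitely many plans of finite support. They need not be balanced. If the total rate is $\alpha$ and the result is $\mu$, the \emph{waste} of the program is
\begin{align}
I_*\alpha-\Big\{|\mu|h(\theta)-\int h\,d\mu\Big\}.\label{eq:waste}
\end{align}
By \eqref{eq:chain}, the waste is the integral, over all patterns used, of $I_*$ minus the information of the test. We call $\mu$ \emph{attainable} if it is a weak limit of results of programs whose waste tends to zero. Let $\cM$ be the set of attainable measures. Every $\mu\in\cM$ has $m(\mu)=\theta|\mu|$.

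\begin{lem}\label{lem:closure}
$\cM$ is a weakly closed convex cone containing $\delta_\theta$. If $\mu\in\cM$, and $\nu$ is a plan of balanced patterns with $\In(\nu)\le\mu$, then $\mu-\In(\nu)+\Out(\nu)\in\cM$.
\end{lem}
\begin{proof}
Programs can be scaled and added, and closedness follows by a diagonal argument. By closedness, we may assume in the second claim that the patterns have bounded length.

Let $\mu_n\to\mu$ be results of programs with vanishing waste, scaled so that $|\mu_n|=|\mu|$. Skorokhod's coupling gives Markov kernels that carry $\mu$ to $\mu_n$, with displacement tending to zero in $\mu$-measure. Apply such a kernel independently to every entry of every pattern of $\nu$, and discard the patterns that acquire an entry $0$ or $1$. The resulting plan $\nu_n$ has finite support and satisfies $\In(\nu_n)\le\mu_n$. Since $\In(\nu)\le\mu$, we have $\nu_n\to\nu$. The laws of the updates and the information of the test are continuous in the pattern. Hence the new results converge to the claimed measure, and the added waste tends to zero.
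\end{proof}

We shall treat three cases together:
\begin{itemize}
\item[(I)] $q>0$, $\rho_-=0$ and $\rho_+\le\hat\rho<\rho_{\max}$;
\item[(II)] $q>0$, $p+q\le1$, $\rho_->0$ and $\rho_+\le\hat\rho<\rho_{\max}$;
\item[(III)] $q=0$, $\rho_-=0$ and $\rho_+=1$.
\end{itemize}

\begin{thm}\label{thm:two}
In each case there is $\zeta>0$, depending only on $p$, $q$ and $\hat\rho$, with the following property. If $\rho_-\le\zeta\theta$ and $\theta\le\zeta\rho_+$, then the law $\tau$ on $\{\rho_-,\rho_+\}$ with mean $\theta$ is attainable.
\end{thm}

We prove this in Sec.~\ref{sec:drive}. First we show that it implies Theorems~\ref{thm:roc} and \ref{thm:z}.

\subsection{From programs to procedures}

Assume full verification. After each test, order its members according to the result. Call an undecided item \emph{available} if, in every test containing it, all earlier members have been verified.

\begin{lem}\label{lem:forest}
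Suppose that only available items are tested or decided. Then, given the history, the available items are independent. When a tested item next becomes available, its marginal is its update in the pattern formed by the marginals at the time of the test. This marginal stays fixed until the item is tested again or decided.
\end{lem}
\begin{proof}
The posterior is proportional to the prior times one likelihood factor per test, with the verified states substituted. Call the first undecided member of a test its head, and say that the later members wait in that test. A waiting item has not been tested since, so it waits in only one test.

Direct an edge from each waiting item to the test in which it waits, and from each test that has a head to that head. Along a directed path, the times of the tests strictly increase. Every vertex has at most one outgoing edge. Hence the factor graph on the undecided items is a forest, and its roots are exactly the available items. This proves independence.

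The tree below an item can change only when that item is tested or decided. Consider the moment when an item becomes the head of its latest test. Its tree then consists of its former tree, that test, and the unchanged trees of the later members. Summing over these trees gives the stated update.
\end{proof}

A plan needs items of different kinds to be available at the same time. We arrange this by staggering batches.

\begin{lem}\label{lem:pipeline}
Suppose that a program starts from $\delta_\theta$ and has total rate $\alpha$ and result $\mu$. Let $\epsilon>0$. For large $N$, there is a procedure under full verification with the following properties. It uses at most $\alpha N$ tests. It issues its decisions in a number of batches that does not depend on $N$. The expected empirical law of the posterior marginals, taken when their batches are decided, is within $\epsilon$ of $\mu$ in total variation.
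\end{lem}
\begin{proof}
Let the plans be $\nu_1,\dots,\nu_L$, with patterns of length at most $K$. Let the successive measures be $\mu_0=\delta_\theta,\dots,\mu_L=\mu$. Put $\Delta_i=(K+1)^{L-i}$. Fix a large integer $T$, and let $n=\lfloor N/T\rfloor$. We form batches $\mathcal B_{i,t}$ of level $i$ at integer times $t$.

For $1\le t\le T$, the batch $\mathcal B_{0,t}$ consists of $n$ untested items and is called full. For $i\ge1$, the batch $\mathcal B_{i,t}$ is called full if $\mathcal B_{i-1,t-j\Delta_i}$ is full for every $j=1,\dots,K$.

At time $t$, test disjoint pools from each full batch $\mathcal B_{i-1,t}$. Use each pattern $\pi$ exactly $\lfloor n\nu_i(\pi)\rfloor$ times, or fewer if items with the required marginals run out. After the result is known, the item in position $j$ is assigned to $\mathcal B_{i,t+j\Delta_i}$. Items that are not used, including all items of batches that are not full, are assigned to $\mathcal B_{i,t+\Delta_i}$. The items of $\mathcal B_{L,t}$ are decided and verified at time $t$. The fewer than $T$ leftover items form one more batch of decisions.

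An item that enters level $i$ is verified at most $K(\Delta_{i+1}+\dots+\Delta_L)=\Delta_i-1$ time units later. So each position of a test is verified before the next position enters its batch. All items of a batch are therefore available, and Lemma~\ref{lem:forest} applies.

We claim that the marginals in a full batch of level $i$ have counting measure $n\mu_i+o(n)$ in probability. Suppose that this holds at level $i-1$. Then only $o(n)$ of the planned tests are omitted. Given the history, the results and updates of different pools of one batch are independent. So the law of large numbers applies to the updates in each position. A full batch of level $i$ receives each position from exactly one full batch, and likewise the unused items. This proves the claim.

At least $T-(K+1)^L$ batches of level $L$ are full. Taking $T$ large completes the proof.
\end{proof}

Verification of items with small marginals can be replaced by a few more tests. The next lemma is proved in the Appendix.

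\begin{lem}\label{lem:sweep}
Consider $n\le N$ items whose marginals have average $\epsilon$. All their defectives can be found with probability at least $1-N^{-2}$, using $O(n\epsilon^{1/3}+\ln^2N)$ expected tests and never more than $O(N\ln^2N)$ tests. If $q=0$, no verification is used. If $q>0$, an expected $O(n\epsilon^{1/3})$ items, including all the defectives found, are declared positive and verified. The constants depend only on $p$ and $q$.
\end{lem}

\begin{proof}[Proof of Theorems~\ref{thm:roc} and \ref{thm:z}]
The lower bounds are given by Theorem~\ref{thm:lower}. In Theorem~\ref{thm:roc}, \eqref{eq:rho} gives $\theta/\rho_+\le\theta+2f_0$. Together with $\rho_+\le\hat\rho$, this shows that $\theta$, $\theta/\rho_+$ and $\rho_-/\theta$ are all $O(f_0)$. Hence Theorem~\ref{thm:two} applies if $f_0$ is small. For Theorem~\ref{thm:z}, take $\theta_0=\zeta$.

Take programs from $\delta_\theta$ whose results tend to $\tau$ and whose waste tends to zero. By \eqref{eq:waste}, their rates tend to $R/I_*$. Apply Lemma~\ref{lem:pipeline}. If $q>0$, declare an item positive when its marginal exceeds $(\rho_-+\rho_+)/2$. If $q=0$, declare it positive when its marginal equals $1$. The marginals are true conditional probabilities, so the error rates approach $(\FP,\FN)$. A diagonal sequence of procedures gives $\alpha_{\rm full}=R/I_*$.

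Now let $\rho_-=0$. In each batch of decisions, apply Lemma~\ref{lem:sweep} to the items that would be declared negative. Declare negative those that it neither verifies nor finds defective, and proceed as if they had been verified to be zero. If $q=0$, an item with marginal $1$ needs no verification either.

Compare this run with one in which the same extra tests are made and the states of the batch are then disclosed. The extra tests involve only that batch, so Lemma~\ref{lem:forest} remains valid for the second run. The number of batches is bounded, so the two runs agree with probability $1-O(N^{-2})$. On the exceptional event the same formal rules use $O(N\ln^2N)$ tests, which is negligible in expectation.

The marginals passed to Lemma~\ref{lem:sweep} have expected sum at most $\epsilon'N$, where $\epsilon'$ can be made arbitrarily small. By concavity of the cube root, the expected numbers of extra tests and verifications are $O(\epsilon'^{1/3}N)+o(N)$. Outside the exceptional event no defective is missed, and if $q=0$ every decision is correct. A diagonal sequence proves Theorem~\ref{thm:roc}(b) and Theorem~\ref{thm:z}.
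\end{proof}

\section{Driving the marginals to the two cutoffs}
\label{sec:drive}

The proof of Theorem~\ref{thm:two} meets three obstacles. First, a pool must have weight exactly $S$, although items are indivisible. We produce a supply of items with continuously distributed weights for this purpose. Second, a marginal must reach a cutoff without passing it. We control its movement through its position in the pool. Third, an item in a prescribed position needs other items to fill the rest of the pool, and these must be processed in turn. A unit load of untested items can fill a number of pools of order $\ln(\rho_+/\theta)$, whereas a unit load near the cutoffs needs only a bounded number.

Constants $c,C>0$ depend only on $p$, $q$ and $\hat\rho$. The named constants are chosen in the order $\beta,\varepsilon,\delta,B,k,Q,\eta,\kappa,\zeta$. In particular, $\zeta$ is taken small enough for every earlier choice, and $\theta\le\zeta$.

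\subsection{Allowed marginals}

\emph{The upper end.} Suppose that $q>0$. By \eqref{eq:rhomax}, we can choose $\beta<y_*/p$ so close to $y_*/p$ that $(\beta^{-2}-\hat\rho)/(1-\hat\rho)<p/q$. Also $\beta\hat\rho<t_*$. Choose $\delta>0$ so small that
\begin{align}
\Lambda_1(S-3\delta)\le\frac1\beta,\qquad \Lambda_1(\delta)\ge\frac{\beta^{-2}-\hat\rho}{1-\hat\rho},\qquad w(\beta\hat\rho)\le S-4\delta.\label{eq:delta}
\end{align}
Put $b=\beta^2\rho_+$, and define the upper \emph{window} $F_+=(b,\beta\rho_+]$. For $a\in F_+$,
\begin{align*}
1<\frac{o(\rho_+)}{o(a)}=\frac{\rho_+/a-\rho_+}{1-\rho_+}\le\Lambda_1(\delta),\qquad \frac{\rho_+}{a}\ge\Lambda_1(S-3\delta).
\end{align*}
By \eqref{eq:move}, there is a unique weight $s(a)$ behind $a$ for which a positive result moves $a$ exactly to $\rho_+$, and
\begin{align}
\delta\le s(a)\le S-w(a)-\delta.\label{eq:margin}
\end{align}
If $q=0$, put $b=t_*/(1+t_*/2)$ and $F_+=\emptyset$, and take $0<\delta\le S-w(b)$.

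\emph{The lower end.} In case (II), use the coordinate $\chi(a)=\ln\{o(a)/o(\rho_-)\}$. A move adds $\ln\Lambda_y(s)$ to $\chi$. Downward steps range between $d_1$ and $d_2$, and upward steps between $e_1$ and $e_2$, where
\begin{align*}
d_1=\ln\frac{1-y_*}{1-p},\quad d_2=\ln\frac{1-q}{1-p},\qquad e_1=\ln\frac p{y_*},\quad e_2=\ln\frac pq .
\end{align*}
Lemma~\ref{lem:assay} gives $e_2-e_1>2d_1-d_2$. Choose $\varepsilon>0$ with $6\varepsilon<d_2-d_1$ and $10\varepsilon<e_2-e_1-\max(0,2d_1-d_2)$. For $j\ge1$, put
\begin{align*}
W_j=[\,j(d_1+2\varepsilon),\ j(d_2-2\varepsilon)\,],
\end{align*}
and let $W_j^\circ$ be $W_j$ shortened by $\varepsilon$ at both ends. These intervals have two properties.
\begin{itemize}
\item From any point of $W_j$ with $j\ge2$, some downward step in $[d_1+\varepsilon,d_2-\varepsilon]$ leads into $W_{j-1}^\circ$. Indeed, if the point is $jd$, then $(j-1)d$ is within $\varepsilon$ of $W_{j-1}^\circ$.
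\item From any point of $W_j$ with $j\ge1$, some upward step in $[e_1+\varepsilon,e_2-\varepsilon]$ leads into $\bigcup_iW_i^\circ$. Indeed, the gaps between consecutive $W_i^\circ$ have length at most $2d_1-d_2+8\varepsilon$, which is less than the range of these steps.
\end{itemize}
All these steps are realized by weights $s$ in a compact subset of $(0,S)$. Decrease $\delta$ so that this subset lies in $[4\delta,S-4\delta]$, and so that each $\ln\Lambda_y$ varies by at most $\varepsilon/2$ on subintervals of $[0,S]$ of length $2\delta$.

The set $W=\bigcup_{j\ge2}W_j$ contains a half-line. Choose $B\ge1$ with $[\ln B-d_2,\infty)\subset W$. Define the set of \emph{allowed} marginals and the lower window by
\begin{align*}
\cA=\{\rho_-,\rho_+\}\cup\{a\le b:\chi(a)\in W\},\qquad F_-=\{a:\chi(a)\in W_1\setminus W\}.
\end{align*}
For $a\in F_-$, let $s(a)$ be the weight behind $a$ for which a negative result moves it to $\rho_-$. Since $a\le B\rho_-$ is small, \eqref{eq:margin} holds again. In cases (I) and (III), put $\cA=[0,b]\cup\{\rho_+\}$, $F_-=\emptyset$ and $B=1$. In all cases $\cA$ is compact.

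For a small constant $\eta$, call $(B\rho_-,\eta\rho_+]$ the \emph{middle range}. It is contained in $\cA$ and contains $\theta$. The allowed marginals outside it, other than $\rho_\pm$, are called \emph{outer}. By the choice of $B$, no marginal above $B\rho_-$ can move below the half-line in $W$.

We measure progress by a concave potential. Put $\psi_0(a)=a+\sqrt{\theta a}-a^{3/2}/\sqrt{\rho_+}$, which is nonnegative on $[0,\rho_+]$. Let $\psi$ be $\psi_0$ minus its chord between $\rho_-$ and $\rho_+$. Then $\psi(\rho_\pm)=0$, $\psi>0$ between these points, and
\begin{align}
\psi(\theta)\le2\theta,\qquad a^2|\psi''(a)|\ge\frac a4\Big(\sqrt{a/\rho_+}+\sqrt{\theta/a}\Big).\label{eq:psi}
\end{align}
Also $|\psi''|$ is decreasing. Write $\Psi(\mu)=\int\psi\,d\mu$. By Jensen's inequality, $\Psi(\mu)\le2m(\mu)$ for every measure on $\cA$ with mean $\theta$.

\subsection{Filling a pool exactly}

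Put $x_0=w(\theta)$. An untested item with weight $s$ behind it is moved by a positive result to the weight
\begin{align*}
V(s)=\ln\{1+o(\theta)\Lambda_1(s)\}.
\end{align*}
On $[S/4,S]$ we have $cx_0\le-V'\le Cx_0$ and $x_0\le V\le Cx_0$. Put $j_0=V(2S/3)$, and choose the integer $k$ so large that
\begin{align*}
J=[j_0,\ j_0+2x_0/k]\subset V([S/3,2S/3]).
\end{align*}
Items with weight in $J$ are called \emph{tuners}. They lie in the middle range. Let $U$ be the law of a marginal whose weight is uniform on $J$.

Let $a$ be in the middle range, let $x=w(a)$, and let $\delta/2\le\ell\le S$. For a large constant $Q$, define integers $n,n'$ and a number $\phi\in[0,1)$ by
\begin{align*}
n=\Big\lfloor\frac{\ell-Q(x+x_0)}{x}\Big\rfloor,\qquad n'+\phi=\frac{\ell-nx-2kj_0}{x_0}-1 .
\end{align*}
Draw $\xi$ uniformly from $[0,1]$, and put $u=j_0+\xi x_0/k$ and $u'=j_0+(1+\phi-\xi)x_0/k$. The \emph{block} of length $\ell$ with \emph{payload} $a$ is the following ordered list of weights:
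\begin{align}
\underbrace{u',\dots,u'}_{k},\ \underbrace{x,\dots,x}_{n},\ \underbrace{u,\dots,u}_{k-1},\ \underbrace{x_0,\dots,x_0}_{n'},\ u .\label{eq:block}
\end{align}
Its total weight is exactly $\ell$. Each of $u$ and $u'$ is uniform on half of $J$, so the tuners of a block have mean counting measure at most $4kU$. If $Q$ is large and $\eta$ is small, then
\begin{align}
nx\ge\delta/4,\qquad \tfrac12Q(x+x_0)\le n'x_0\le(Q+1)(x+x_0).\label{eq:counts}
\end{align}

A \emph{frame} specifies the items that need prescribed positions in a pool. These items form its \emph{rider}. There are three kinds of frames, and we complete each to a balanced pattern with blocks.
\begin{itemize}
\item The frame may be empty. We complete it with one block of length $S$.
\item If $q=0$, the rider may be a single outer marginal $a$, placed last in both orderings. We put one block of length $S-w(a)$ in front of it.
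\item If $q>0$, the rider may be an ordered list, with a prescribed weight $s_y$ behind it in ordering $y$. In both orderings, at least $\delta$ must be left on each side. Let $s\le s'$ be the two prescribed weights, and let $\ell$ be $S$ minus the weight of the rider. We use four blocks, of lengths
\begin{align*}
s-\delta/2,\qquad \delta/2,\qquad \delta/2+s'-s,\qquad \ell-s'-\delta/2 .
\end{align*}
The first two go behind the rider in one ordering, and the first and third go behind it in the other. The remaining blocks go in front.
\end{itemize}
The laws of the rider's updates depend only on the frame.

\begin{lem}\label{lem:safe}
In a completed frame, all updates of the entries of the blocks lie in $\cA$.
\end{lem}
\begin{proof}
These entries are in the middle range, so only the upper bound needs checking. If $q>0$, an update is at most $\eta\rho_+p/q$, which is at most $b$ for small $\eta$.

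Let $q=0$. By concavity of $1-e^{-z}$ on $[0,S]$, an upward move gives
\begin{align*}
a'=\frac{a}{1-e^{-(s+w)}}\le\frac{S}{t_*}\cdot\frac{w}{s+w}.
\end{align*}
For the first three groups in \eqref{eq:block}, we have $w/s\le C/Q$ by \eqref{eq:counts}. Hence $a'\le b$ for large $Q$. An entry of the fourth group has a tuner behind it, whose marginal is at least $\theta\Lambda_1(S)=\theta/t_*$. Hence $a'\le t_*/(1+t_*-\theta)\le b$. The final tuner either is last in the pool and moves to $1=\rho_+$, or has weight at least $\min(\delta/2,\eta)$ behind it. In the latter case $a'\le b$, because $\theta$ is small.
\end{proof}

A pool of untested items consumes a bounded number of tuners and produces a number of order $1/\theta$. Errors in the weights of the tuners also contract from one generation to the next. This gives a supply of tuners without waste.

\begin{lem}\label{lem:tuner}
There is an attainable measure $\varpi$ on $\cA$ with $\varpi\ge U$ and $m(\varpi)\le C\theta$.
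\end{lem}
\begin{proof}
Let $\nu$ be the plan of rate one given by the block of length $S$ with payload $\theta$. Let $\gamma:J\to(0,\infty)$ be a measurable map with $k\|\gamma-\mathrm{id}\|_\infty\le S/12$. Replace each tuner weight in $\nu$ by its image under $\gamma$, and call the new plan $\nu_\gamma$. Let $T_\gamma$ be the part of $\In(\nu_\gamma)$ that comes from these entries, and let $U_\gamma$ be the image of $U$ under $\gamma$. Then $T_\gamma\le4kU_\gamma$.

In $\nu$, the weights behind the payload entries are $s=kj_0+(n'+i+\xi)x_0$ for $0\le i<n$. They have intensity $ds/x_0$ on an interval containing $[S/3,2S/3]$, and $s$ determines $\xi$ almost surely. In $\nu_\gamma$, the weight $s$ becomes $\tilde s(s)=s+k(\gamma(u)-u)$. If $s\in[S/3,2S/3]$, the entry moves to the weight $V(\tilde s(s))$ with probability at least $e^{-S}p(1-e^{-S/4})$. Since $|V'|\le Cx_0$ and $J$ has length $2x_0/k$, we obtain
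\begin{align}
\Out(\nu_\gamma)\ge G\,U_{\gamma'},\qquad G=c/x_0,\qquad \gamma'=V\circ\tilde s\circ V^{-1}.\label{eq:gain}
\end{align}
For small $\theta$ we have $G\ge8k$, and
\begin{align*}
\|\gamma'-\mathrm{id}\|_\infty\le Ckx_0\|\gamma-\mathrm{id}\|_\infty\le\tfrac12\|\gamma-\mathrm{id}\|_\infty .
\end{align*}
If $\gamma$ takes finitely many values, so does $\gamma'$.

Start with the constant map $\gamma_L\equiv x_0$, and put $\gamma_{i-1}=\gamma_i'$. Run the plans $2^{-i}\nu_{\gamma_i}$ for $i=L,L-1,\dots,1$. The first uses only untested items. By \eqref{eq:gain}, each plan supplies the tuner entries of the next, and all other entries are untested items. This is a program, and its result is
\begin{align*}
2^{-L}T_{\gamma_L}+\sum_{i=1}^L2^{-i}\{\Out(\nu_{\gamma_i})-T_{\gamma_i}\}.
\end{align*}
For fixed $i$, the map $\gamma_i$ tends uniformly to the identity as $L\to\infty$. Hence the waste tends to zero, and $\varpi_0=\Out(\nu)-T_{\rm id}$ is attainable. This measure is supported on $\cA$ by Lemma~\ref{lem:safe}. It satisfies $\varpi_0\ge(G-4k)U\ge GU/2$ and $m(\varpi_0)\le S$. Take $\varpi=2\varpi_0/G$.
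\end{proof}

\subsection{Carrying the riders}

Let $\lambda$ be a finite measure on $\cA$, and let $\lambda^\circ$ be its restriction to the middle range. Let $P$ be a probability law on frames. We define a \emph{filling step}, in which all of $\lambda^\circ$ is tested once.

Complete a frame drawn from $P$ by blocks that all have payload $a$, and let $\bar n(a)$ be the expected number of payload entries. By \eqref{eq:counts},
\begin{align}
\delta/(8a)\le\bar n(a)\le S/a.\label{eq:nbar}
\end{align}
Use these patterns at rate $\lambda^\circ(da)/\bar n(a)$. The total rate $r$ is finite, the frames have measure $rP$, and the payloads use exactly $\lambda^\circ$. For the other entries of the blocks, add an attainable measure $\lambda^+$, consisting of $16kr\varpi$ and the required multiple of $\delta_\theta$. Let $\lambda'$ be the measure into which $\lambda+\lambda^+$ is turned. The riders are supplied separately, and they are not counted in $\lambda$ or $\lambda'$.

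\begin{lem}\label{lem:step}
If $\eta$ is small enough, then $\lambda'$ is supported on $\cA$, and
\begin{align}
\Psi(\lambda)-\Psi(\lambda')\ge m(\lambda^+)+c\sqrt\theta\int\sqrt a\,d\lambda^\circ .\label{eq:drift}
\end{align}
\end{lem}
\begin{proof}
The claim about the support follows from Lemmas~\ref{lem:safe} and \ref{lem:tuner}. Consider a unit rate of patterns with payload $a$. By \eqref{eq:counts} and Lemma~\ref{lem:tuner}, the added load is at most $C_1(a+\theta)$. The added potential is at most twice the added load. By \eqref{eq:gap}, \eqref{eq:psi} and \eqref{eq:nbar}, the payload loses potential at least $c_1(\sqrt a+\sqrt{\theta/a})$. The other entries do not gain potential, by concavity.

The constants $c_1$ and $C_1$ do not depend on $\eta$. Since $a,\theta\le\eta$, we can choose $\eta$ so that $3C_1(a+\theta)\le\frac12c_1(\sqrt a+\sqrt\theta)$. The net loss is then at least the added load plus $\frac12c_1\sqrt{\theta/a}$. Integrate, using $1/\bar n(a)\ge a/S$.
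\end{proof}

\begin{lem}\label{lem:carry}
Fix $\kappa>0$, and let $\zeta$ be small enough. Let $\mu\in\cM$. Take a measure on frames, of total rate $r<\infty$, whose riders use a part of $\mu$. Let $\tilde\mu$ be obtained from $\mu$ by replacing the riders by their updates. Then $\tilde\mu+\lambda\in\cM$ for some measure $\lambda$ on $\cA$ with
\begin{align*}
\Psi(\lambda)\le2\kappa r,\qquad \theta|\lambda|=m(\lambda)\le3\kappa r .
\end{align*}
\end{lem}
\begin{proof}
Assume that $r>0$, and write the measure on frames as $rP$. Put $m_0=\kappa r$, and add $\lambda_0=(m_0/\theta)\delta_\theta$ to $\mu$. Apply filling steps with the law $P$ to obtain $\lambda_1,\lambda_2,\dots$, taking the riders from $\mu$. By \eqref{eq:drift}, we have $\Psi(\lambda_i)\le\Psi(\lambda_0)\le2m_0$ and $m(\lambda_i)\le3m_0$. If the accumulated rate reaches $r$, scale down the last step so that it equals $r$. Lemma~\ref{lem:closure} then gives the conclusion.

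Suppose instead that the accumulated rate stays below $r$ forever. By \eqref{eq:drift}, $\int\sqrt a\,d\lambda_i^\circ\to0$. Put $g(a)=h(a)+a\ln\rho_+$. On $[0,\rho_+]$,
\begin{align*}
0\le a\ln(\rho_+/a)\le g(a)\le a\ln(e\rho_+/a)\le2\sqrt a .
\end{align*}
Every summand in \eqref{eq:chain} is nonnegative, and updates preserve load. So the blocks lose at most $I_*$ of $\int g$ per unit rate. Added measures do not decrease this integral. Therefore
\begin{align*}
\int g\,d\lambda_i\ge m_0\ln(\rho_+/\theta)-I_*r .
\end{align*}
We now bound the same integral from above. The middle range contributes $o(1)$ as $i\to\infty$. Marginals above it contribute at most $3m_0\ln(e/\eta)$. Marginals below it are at most $B\rho_-\le\theta/6$, and $|\lambda_i|\le3m_0/\theta$. So they contribute at most $\frac12m_0\ln(6e\rho_+/\theta)$. Comparing the bounds gives
\begin{align*}
\tfrac12\ln(\rho_+/\theta)\le I_*/\kappa+3\ln(e/\eta)+\tfrac12\ln(6e).
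\end{align*}
This is false for small $\zeta$, because $\rho_+/\theta\ge1/\zeta$.
\end{proof}

\subsection{Landing on the cutoffs}

When a cutoff is small, there are too many items near it to give each its own pool. Many items must land in one test. Let $q>0$, and consider one of the windows $F_\pm$. Let $\bar y$ be the result that leads to its cutoff, and let $\omega=w(\rho_\pm)$. Give each $a$ in the window the coordinate $z(a)=\Phi_{\bar y}(s(a))$. By the last formula in \eqref{eq:move},
\begin{align*}
z(\tilde a)=z(a)+\omega\quad\Longleftrightarrow\quad s(\tilde a)=s(a)+w(a).
\end{align*}
A \emph{chain} is a nonempty list of marginals in the window whose coordinates decrease in steps of $\omega$, and on which $s(\cdot)$ varies by at most $\delta$. Place a chain so that its last entry $a$ has weight $s(a)$ behind it. Then every entry has exactly the weight behind it that it needs in order to land.

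\begin{lem}\label{lem:smooth}
Suppose that, in ordering $y$ of a random balanced pattern, the weight behind a given entry is uniform on a subinterval of $[0,S]$ of length $\delta$. Consider the measure of its moves under result $y$, restricted to one window. This measure is a mixture of counting measures of chains, of total rate at most $C\omega$.
\end{lem}
\begin{proof}
If $p=1$ and $y=0$, the measure is zero. Otherwise, a move from $a$ with weight $s$ behind it leads to the marginal $a'$ determined by
\begin{align*}
\ln\Lambda_{\bar y}(s(a'))=\ln\frac{o(\rho_\pm)}{o(a)}-\ln\Lambda_y(s).
\end{align*}
The functions $\ln\Lambda_y$, $\ln\Lambda_{\bar y}$ and $\Phi_{\bar y}$ depend only on $p$ and $q$. They are smooth on $[0,S]$, with nonvanishing derivatives. Hence $s\mapsto z(a')$ and its inverse have first and second derivatives bounded by $C$. The probability of the move is $\exp\{\Phi_y(s+w(a))-S\}$, which is monotone in $s$ and at most one. So the measure has a density in $z$ of total variation at most $C$, including the jumps at its ends. This remains true after we cut the window into boundedly many intervals, on each of which $s(\cdot)$ varies by at most $\delta$.

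Integrating over the level sets of the density writes the measure as a mixture of Lebesgue measures on intervals, of total rate at most $C$. Lebesgue measure on an interval is the integral, over offsets in $[0,\omega)$, of the counting measures of the grids of step $\omega$ in that interval. Each nonempty grid is a chain.
\end{proof}

\begin{lem}\label{lem:land}
There are $c_2,C_2>0$, which may depend on $\eta$ but not on $\kappa$ or $\zeta$, with the following property. Let $\lambda$ be a finite measure on the outer marginals. There is a sequence of measures on frames, of total rate at most $C_2m(\lambda)$, whose riders come from $\lambda$ and its successive updates. Under this sequence, $\lambda$ converges in total variation to a measure $\lambda_\infty$ on $\cA$ with
\begin{align*}
\Psi(\lambda_\infty)\le\Psi(\lambda)-c_2m(\lambda).
\end{align*}
\end{lem}
\begin{proof}
In the first round, we test all of $\lambda$ once. An outer marginal satisfies $a>\eta\rho_+$ or $a\le\theta$. By \eqref{eq:gap} and \eqref{eq:psi}, this round lowers the potential by at least $c_2m(\lambda)$. Later rounds cannot raise it. If $q=0$, we place each item last in a pool of its own. The rate is at most $m(\lambda)/\eta$, all updates are allowed, and no further round is needed.

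Let $q>0$. In the first round, a rider consists of $1+\lfloor\delta/w(a)\rfloor$ copies of one marginal $a$. The rate is at most $Cm(\lambda)$. In each later round, the riders are chains that together use everything lying in the windows. In ordering $\bar y$, a chain takes its landing position, which is a valid position by \eqref{eq:margin}. In all other situations we place the rider at random, as follows. Note that the entries of a rider other than the first have total weight at most $\delta$.

\emph{Upper riders.} Make the weight in front of the rider uniform on $[\delta,2\delta]$. By \eqref{eq:delta}, at least $\delta$ is left behind it. In the first round, each entry has at most $3\delta$ in front of it, so a positive result moves it to at most $b/\beta=\beta\rho_+$. Negative results decrease the marginals. Thus all updates lie in $\cA\cup F_+$.

\emph{Lower riders.} By the two properties of the intervals $W_j$, there is $s_*\in[4\delta,S-4\delta]$ that would move the last entry into some $W_j^\circ$. Take the least such value, and make the weight behind the rider uniform on $[s_*,s_*+\delta]$. Since the entries are small, at least $\delta$ is left in front. The values of $\chi$ in a rider differ by at most $\varepsilon/2$, and the weights behind its entries lie in $[s_*,s_*+2\delta]$. Hence every entry that moves arrives in $W_j$. Thus all updates lie in $\cA\cup F_-$.

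It remains to bound the rates. Fix one window, and let $n_0$ be the size of the part of $\lambda$ on its side. Let $n_i$ be the size of the measure in the window after round $i\ge1$. We show inductively that this measure is a mixture of chains, and we write $r_i$ for their total rate. Lemma~\ref{lem:smooth} gives $r_1\le C\omega n_0$.

Each entry of a chain lands with probability at least $e^{-S}q_{\bar y}>0$, so $n_{i+1}\le(1-c)n_i$. The probability of release is at most $1-e^{-S}=t_*$, and it increases from the front of the chain to the back. The released part is therefore a mixture of final segments of the chain, of total rate at most $t_*$. The moves under the other result are covered by Lemma~\ref{lem:smooth}. Hence
\begin{align*}
r_{i+1}\le t_*r_i+C\omega n_i ,\qquad\text{and so}\qquad \sum_ir_i\le C\omega n_0 .
\end{align*}
Finally, $\omega\le Ca/\eta$ for every outer marginal $a$ on the same side, so $\omega n_0\le Cm(\lambda)/\eta$. The geometric decay of $n_i$ gives convergence to a measure on $\cA$.
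\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\kappa=c_2/(4C_2)$, and then take $\zeta$ small enough for all the preceding lemmas. The attainable probability measures on $\cA$ form a compact set containing $\delta_\theta$. Let $\mu$ minimize $\Psi$ on this set. No attainable measure on $\cA$ of size at least one has a smaller potential, because $\psi\ge0$ and we could normalize it.

Suppose that $\mu$ charges the middle range. Apply a filling step to $\mu$ with empty frames. By Lemmas~\ref{lem:closure} and \ref{lem:step}, the result is attainable, is supported on $\cA$, and has a smaller potential. This is a contradiction.

Suppose that the outer part $\lambda$ of $\mu$ is nonzero. Carry out the rounds of Lemma~\ref{lem:land} by means of Lemma~\ref{lem:carry}. The measures added by Lemma~\ref{lem:carry} have summable sizes, and their total potential is at most $2\kappa C_2m(\lambda)=c_2m(\lambda)/2$. The limit is attainable, is supported on $\cA$, and has potential at most $\Psi(\mu)-c_2m(\lambda)/2$. This is again a contradiction.

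Hence $\mu$ is supported on $\{\rho_-,\rho_+\}$. Its mean is $\theta$, so $\mu=\tau$.
\end{proof}

\section{Summary and Conclusion}
\label{sec:summary}

We found the exact number of adaptive noisy tests per item at a fixed small prevalence, in a corner of the ROC plane under verification, and for assays without false positives under no verification. In these settings, the restriction of the tests to logical sums costs nothing asymptotically, and the assay enters the answer only through its capacity. We close with comments on the restrictions.

\begin{itemize}
\item \emph{Verification.} For $q>0$, the proof uses verified states to keep the available items independent. We have not determined $\alpha_{\rm none}$ for such assays, nor $\alpha_{\rm pos}$ when $\FN>0$. For these quantities, Theorem~\ref{thm:lower} gives only a lower bound.

\item \emph{The limit on the predictive value.} Some limit is necessary when $q>0$. Given all other states, only the tests in which an item would be the sole defective carry evidence about it, and these tests are distinct for distinct defective items (compare \cite{Hintze}). The chain rule for the binary relative entropy $D$ therefore gives $\alpha_{\rm full}\ge\theta D(1-\FN\,\|\,\FP)/D(p\|q)$. This diverges as $\FP\to0$, whereas $R\le h(\theta)$. We do not claim that $\rho_{\max}$ is the best limit.

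\item \emph{The condition $p+q\le1$.} Some condition on the assay is necessary when $\FN>0$. If $p=1$, every posterior marginal is either zero or at least $\theta$. Equality in Theorem~\ref{thm:lower} would require the marginals at negative decisions to concentrate at $\rho_-\in(0,\theta)$, which is then impossible. Our proof uses the condition only through $p<1$ and the second inequality of Lemma~\ref{lem:assay}.

\item \emph{Size of the constants.} We have not optimized $f_0$ or $\theta_0$, and the values given by the proof are very small. The procedures use many stages and large pools. The theorems identify the optimum against which practical adaptive designs can be compared, but they do not provide such a design.
\end{itemize}

\appendix
\section*{Auxiliary proofs}

\subsection{Two inequalities for the assay}

\begin{lem}\label{lem:assay}
Let $q>0$. Then $y_*^2>pq$. If also $p+q\le1$, then $y_*(1-p)(1-q)>q(1-y_*)^2$.
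\end{lem}
\begin{proof}
Write $\logit z=\ln o(z)$. The equation $I'(t_*)=0$ reads
\begin{align*}
\logit y_*=\frac1{p-q}\int_q^p\logit z\,dz .
\end{align*}
The logit is an increasing convex function of $\ln z$. By strict concavity, the mean of $\ln z$ over $[q,p]$ exceeds $\ln\sqrt{pq}$. Jensen's inequality gives $y_*>\sqrt{pq}$.

In the variable $v=\logit z$, the measure $dz$ has a density that is even and decreasing in $|v|$. If $p+q\le1$, the midpoint of $[\logit q,\logit p]$ is nonpositive, so the mean of $v$ is at least this midpoint. Thus $o(y_*)^2\ge o(p)o(q)$. Adding $o(y_*)>o(q)$ gives
\begin{align*}
\frac{y_*}{(1-y_*)^2}=o(y_*)\{1+o(y_*)\}>o(q)\{1+o(p)\}=\frac{q}{(1-q)(1-p)} .
\end{align*}
This is the second inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}

Put $\epsilon_j=2^{-j}\epsilon$, and run rounds $j=0,1,\dots$ as long as $n\epsilon_j>N^{-2}$. In round $j$, divide the remaining items into groups of size $\lceil\epsilon_j^{-1/2}\rceil$, with at most one smaller group. Test each group $r_j=\lceil C\ln(e/\epsilon_j)\rceil$ times. Mark the group if the fraction of positive results exceeds $(p+q)/2$. For large $C$, Hoeffding's inequality bounds the probability of either kind of error by $\sqrt{\epsilon_j}/4$.

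If $q>0$, declare the members of the marked groups positive, verify them, and remove them. If $q=0$, test each such member alone $r_j$ times, and remove it as defective if any result is positive.

A defective item survives a round with probability at most $1/2$. So the expected number of defectives before round $j$ is at most $n\epsilon_j$. In particular, the probability that one remains at the end is at most $N^{-2}$. The marked groups in round $j$ contain at most $3n\sqrt{\epsilon_j}$ items in expectation. The expected number of tests in that round is therefore at most $r_j(4n\sqrt{\epsilon_j}+1)$. There are $O(\ln N)$ rounds, each with $r_j=O(\ln N)$, and $\sum_j\sqrt{\epsilon_j}\ln(e/\epsilon_j)=O(\epsilon^{1/3})$. All the stated bounds follow. \hfill$\square$

\end{document}
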